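# Overwriting a Knapsack Constraint: Chains of Surrogate-Knapsack Cuts for Zero-One and Multiple Choice Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate-knapsack (S-K) cut is obtained by combining one knapsack constraint with the bounding inequalities and rounding down. The result is again a knapsack constraint, so the operation can be repeated, each cut overwriting the constraint from which it came. We ask what such a chain of cuts can achieve when even the original constraint is discarded. For a constraint in $n$ binary variables with integer data $0<a_j\le a_0$, with or without multiple choice restrictions, we show that every nontrivial facet is the last member of a chain, and that each cut in the chain can be given polynomial encoding length. Over all constraints with $a_0\le W$, where $W\ge n^n$, the number of cuts needed in the worst case is $n^{(1/2+o(1))n}\log W$. By contrast, a nontrivial facet with integer coefficients and right-hand side $c_0$ needs at most $(nc_0)^{O(\log n)}\log(2a_0)$ cuts. In particular, every sequentially lifted minimal cover inequality has a chain of quasi-polynomial length. We also bound the length of a shortest chain from above and below in terms of the depth of branch-and-bound trees with general disjunctions.

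**Keywords:** surrogate-knapsack cuts, Chvátal-Gomory cuts, knapsack polytope, liftings, coefficient reduction, cutting plane proofs

## 1. Introduction

Let $N=\{1,\dots,n\}$, $n\ge2$, be partitioned into sets $N_1,\dots,N_m$, and define

$$Q_0\equiv\Big\{x\ge0:\sum_{j\in N_i}x_j\le1,\ i=1,\dots,m\Big\},\qquad \mathrm{KP}\equiv Conv\Big\{x\in Q_0\cap\{0,1\}^n:\sum_{j\in N}a_jx_j\le a_0\Big\},\tag{1}$$

where the data are integers with $0<a_j\le a_0$. This is the multiple choice, or generalized upper bound (GUB), knapsack polytope. When the sets $N_i$ are singletons, $Q_0$ is the unit cube and KP is the zero-one knapsack polytope. We call a facet *nontrivial* if it is not of the form $x_j\ge0$.

Glover, Sherali and Lee [14] study the *surrogate-knapsack (S-K) cuts*

$$\sum_{i=1}^m\sum_{j\in N_i}\lfloor u_0a_j+u_i\rfloor x_j\le\Big\lfloor u_0a_0+\sum_{i=1}^mu_i\Big\rfloor,\qquad u_0,u_1,\dots,u_m\ge0.\tag{2}$$

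They show that one such cut reproduces sequential lifting under certain restrictive conditions. Dietrich and Escudero [9] derive cover, clique and coefficient reduction inequalities by rounding operations of this kind, and Maggiorano et al. [16] give an exact separation method for (2).

The inequality (2) is itself a knapsack constraint, possibly with some zero coefficients. In their Example 2, Glover, Sherali and Lee replace a constraint by a reduced one and then cut from the replacement. Their Remark 8 observes that their procedure may obtain a better cut from a weaker constraint, and their conclusion proposes a recursive use of the cuts.

These observations suggest the following process. An *S-K chain* starts from the constraint in (1) and repeatedly replaces the current constraint by one of its S-K cuts. The replaced constraint is never used again. **Which facets of KP can be reached in this way, and how many cuts does it take?**

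The related results that we know of keep the original constraints available throughout. Chvátal [4] shows that repeated rounding yields the integer hull of a polytope. In the unit cube, the worst-case number of rounds is $\Theta(n^2)$, by the results of Rothvoß and Sanità [17] and Del Pia [8]. Cook [5] shows that cutting plane proofs need only polynomial workspace. Closest to our question, Galesi, Pudlák and Thapen [13] refute any infeasible zero-one system with five inequalities in memory, but they may reread the system at any time. A chain has no such recourse. One inequality has to carry both the problem and the progress made on it, and a binary point that has once been admitted can never be excluded again.

We show that chains nevertheless reach every nontrivial facet, and we determine their worst-case length up to a factor $n^{o(n)}$ for capacity bounds $W\ge n^n$. This length is much larger than the number of binary points. The excess comes from discarding the original constraint, since our hardest examples need only polynomially many cuts if that constraint is retained.

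Section 2 restates chains in geometric terms. Section 3 shows how to move a constraint across a hyperplane that has no binary points. Section 4 shows how to tilt a constraint whose path is obstructed by feasible points, and deduces that every nontrivial facet can be reached. Section 5 constructs short chains and relates them to branching and lifting. Section 6 determines the worst-case length, and Section 7 closes with an open question.

## 2. Chains of surrogate-knapsack cuts

It is convenient to replace $Q_0$ by an arbitrary rational polytope $Q\subseteq[0,1]^n$. Put $X=Q\cap\{0,1\}^n$ and $\nu=n+1$. A *form* is an affine function whose $\nu$ coefficients, including the constant term, are integers. The form $g$ stands for the constraint $g\le0$. For any affine function $\varphi$, let $\|\varphi\|$ be the sum of the absolute values of its coefficients, so that $|\varphi|\le\|\varphi\|$ on $Q$.

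For forms $g$ and $h$, define

$$\Phi(g,h)=\{x\in Q:g(x)\le0,\ h(x)\ge1\},$$

and write $g\to h$ if this set is empty. Thus $g\to h$ says that $h\le0$ follows from $Q$ and $g\le0$ by one rounding. A *chain of length* $L\ge1$ is a sequence $g_0\to g_1\to\cdots\to g_L$. Let $d(g,h)$ be the least length of a chain from $g$ to $h$.

Along a chain, the sets $\{x\in X:g_i(x)\le0\}$ can only grow. Also, chains can be reversed:

$$\Phi(g,h)=\Phi(1-h,1-g),\qquad d(g,h)=d(1-h,1-g).\tag{3}$$

Forms may have negative coefficients, but this gives nothing beyond the cuts (2). Say that $\hat cx\le\hat c_0$ *dominates* $cx\le c_0$ if $\hat c\ge c$ and $\hat c_0\le c_0$.

**Lemma 1.** *Let $Q=Q_0$, and let $g_0\to\cdots\to g_L$ be a chain from $ax-a_0$ to $cx-c_0$. Then there is an S-K chain of length $L$ whose $k$th cut dominates $g_k\le0$ and has all its coefficients in $[0,\|g_k\|]$. If $cx\le c_0$ is a nontrivial facet of* KP, *then the last cut is exactly $cx\le c_0$.*

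**Proof:** Write $g_{k-1}=px-p_0$ and $g_k=qx-q_0$. The set $Q_0\cap\{px\le p_0\}$ contains the origin, and $qx<q_0+1$ on it. By linear programming duality, there are multipliers $u\ge0$ with

$$u_0p_j+u_i\ge q_j\quad(j\in N_i),\qquad u_0p_0+\sum_{i=1}^m u_i<q_0+1.$$

Applied to any constraint that dominates $px\le p_0$, these multipliers give an S-K cut that dominates $qx\le q_0$. This defines the S-K chain inductively. Its coefficients are nonnegative. They do not exceed the right-hand side, because the unit vectors lie in KP.

Now let $cx\le c_0$ be a nontrivial facet, and let $\hat cx\le\hat c_0$ be the last cut. On the facet, $c_0=cx\le\hat cx\le\hat c_0\le c_0$. Since each variable is positive somewhere on the facet, $(\hat c,\hat c_0)=(c,c_0)$. □

**Example 1.** For integers $M\ge2$, the constraints

$$Mx_1+x_2+x_3+x_4\le M+1\tag{4}$$

all have the same binary solutions. The case $M=2$ is the facet found in Examples 1 and 2 of [14]. For $M\ge4$, this facet is not an S-K cut of (4), since $(1/2,1,1,1)$ satisfies (4) and violates the facet by a full unit.

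However, if $M/2<M'\le M$, the multipliers $u_0=M'/M$, $u_1=0$ and $u_2=u_3=u_4=1-M'/M$ replace $M$ by $M'$ in (4). From $M=9$, for instance, the values $5,3,2$ reach the facet in three cuts.

We will use the following notation for rounding. Let $\lfloor\varphi\rfloor$ be the form obtained by rounding down each coefficient of $\varphi$. For a form $v$, let $v^{(k)}=\lfloor v/2^k\rfloor$. On the unit cube,

$$\varphi-\nu<\lfloor\varphi\rfloor\le\varphi,\qquad 2v^{(k+1)}\le v^{(k)}\le2v^{(k+1)}+\nu,\qquad -\nu\le v^{(K)}\le0\ \text{ if }2^K>\|v\|.\tag{5}$$

## 3. Crossing a hyperplane that has no binary points

Suppose that no point of $X$ satisfies $f=0$. We wish to pass from $f$ to $f+1$. We follow the plan of Cook, Coullard and Turán [6] and Dadush and Tiwari [7], who convert a recursive enumeration of hyperplane sections into a sequence of cuts (see also [11]). Here the whole recursion must be stored in one inequality. We do this with widely separated weights, an idea related to the counter used in [13].

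Let $F\subseteq Q$ be a polytope. An *elimination* of $F$ is a finite sequence of forms that begins with the constant $0$ and ends with the constant $1$. The successor $f'$ of each form $f$ must arise in one of two ways.

* **Weakening:** $f'\le uf$ on $F$, for a specified factor $u>0$.
* **Crossing:** $f'=f+1$, and an elimination of the *section* $F\cap\{f=0\}$ is attached to this step.

The nesting must be finite. The *size* of an elimination is one plus the sum of the sizes of the attached eliminations. In particular, the empty set has the elimination $(0,1)$, of size one.

To control the coefficients, we fix a number $B\ge2$ and admit only eliminations with two further properties. All their forms have norm at most $B$, and within each sequence the product of any run of successive factors lies in $[1/B,B]$. Given the data $Q,g,h$, every construction below meets these conditions for some $B$ with $\log B$ polynomial in the encoding length of the data. We take $B$ to be such a number.

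Let $\tau(F)$ be the least size of an elimination of $F$. An elimination of $F$ also serves for any polytope contained in $F$, so $\tau$ is monotone.

Suppose that a form $v$ satisfies $\alpha\le v\le\beta$ on $F$, for integers $\alpha\le\beta$. We can weaken $0$ to $v-\beta$, cross until we have $v-\alpha+1$, and weaken this to $1$. We call this *enumerating* $v$. It gives

$$\tau(F)\le1+\sum_{t=\alpha}^{\beta}\tau(F\cap\{v=t\}).\tag{6}$$

Enumerating the variables one after another gives

$$\tau(F)<2^{n+1}\quad\text{whenever }F\cap X=\emptyset.\tag{7}$$

**Lemma 2.** *Let $f_0$ be a form with $\|f_0\|\le B$ that does not vanish at any point of $X$. Then there is a chain from $f_0$ to $f_0+1$ of length $\tau(Q\cap\{f_0=0\})$. The encoding length of each of its members is polynomial in $n$, $\log B$ and the encoding length of $Q$.*

**Proof:** Take an elimination of $Q\cap\{f_0=0\}$ of least size $S$, and merge adjacent weakenings. No section equals the polytope from which it is taken, since its elimination could otherwise be used in place of the larger one. Hence dimensions decrease strictly, and there are at most $r=n+2$ levels of nesting.

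We traverse the elimination depth first. The state is a list $(f_0,\dots,f_k)$, where $f_j$, $j\ge1$, is the current form in the elimination of

$$F_j=Q\cap\{f_0=\cdots=f_{j-1}=0\}.$$

With the state we keep positive real weights $\omega_0,\dots,\omega_k$. Put $G=\sum_j\omega_jf_j$ and $\rho_j=\omega_{j-1}/\omega_j$. Initially $k=0$, $\omega_0=1$, and the chain consists of $f_0$ alone.

We maintain two properties. First, the latest constraint of the chain implies $G\le0$ on $Q$. Second, for a large number $Z$ to be fixed below,

$$Z^{r+1-j}/(2B)\le\rho_j\le2BZ^{r+1-j},\qquad j=1,\dots,k.\tag{8}$$

There are three kinds of moves.

*Move 1 (Entering a section).* Append $f_{k+1}=0$, with the weight that makes $\rho_{k+1}=Z^{r-k}$. This leaves $G$ unchanged.

*Move 2 (Weakening).* Suppose that $f'\le uf_k$ on $F_k$. By Farkas' lemma there are real numbers $\mu_j$ such that

$$f'\le uf_k+\sum_{j<k}\mu_jf_j\quad\text{on }Q.$$

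This includes the case $F_k=\emptyset$, where some linear combination of $f_0,\dots,f_{k-1}$ is at least $1$ on $Q$. Taking basic solutions, we have $|\mu_j|\le\mu$ in all these moves, where $\mu\ge1$ and $\log\mu$ is polynomial in the quantities named in the lemma.

Replace $f_k$ by $f'$, and use the weights $\omega_k'=\omega_k/u$ and $\omega_j'=\omega_j-\mu_j\omega_k/u$ for $j<k$. The new $G$ is at most the old one on $Q$.

*Move 3 (Leaving a section).* Here the state is $(f_0,\dots,f_k,1)$, and it must become $(f_0,\dots,f_{k-1},f_k+1)$. Only this move generates a cut. Put $\omega_k'=1$ and $U_k=1/\omega_k$. For $j=k-1,\dots,0$, put

$$\omega_j'=\lceil U_{j+1}\omega_j\rceil,\qquad U_j=\omega_j'/\omega_j.$$

Then $0\le U_j-U_{j+1}<1/\omega_j$. Since all the ratios $\rho_j$ are at least $2$,

$$U_0\omega_0-\omega_0'=0,\qquad 0\le U_0\omega_j-\omega_j'\le\omega_j\sum_{i<j}\frac1{\omega_i}\le\frac2{\rho_j}\quad(1\le j\le k).\tag{9}$$

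With the integer weights $\omega_j'$, the new state has the form $G'=\sum_{j\le k}\omega_j'f_j+1$. By (8) and (9), on $Q$,

$$U_0G-(G'-1)\ \ge\ \frac1{\rho_{k+1}}-\sum_{j=1}^k\frac{2B}{\rho_j}\ \ge\ \frac1{2BZ^{r-k}}-\frac{4rB^2}{Z^{r+1-k}}\ >\ 0,$$

provided that $Z>8rB^3$. So $G\le0$ implies $G'<1$ on $Q$, and we append $G'$ to the chain.

It remains to check (8). Move 2 multiplies $\rho_k$ by $u$, and the product of these factors since level $k$ was entered lies in $[1/B,B]$. Put $\varepsilon=4\mu B^2/Z$. Apart from the factor $u$, and from the common rescaling by $U_k$ in Move 3, each move multiplies each remaining weight by a number in $[1-\varepsilon,1+\varepsilon]$. Indeed, the relative change is at most $\mu B/\rho_k$ in Move 2 and at most $2/\rho_k$ in Move 3. (There is no such change when $k=0$.)

Moves 1 and 3 occur $S$ times each, and Move 2 occurs at most $2S$ times. Take $Z=160rS\mu B^3$. Then $((1+\varepsilon)/(1-\varepsilon))^{4S}<2$, and (8) follows by induction on the moves.

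The chain has $S$ cuts, and the last one is $f_0+1$. The integer weights of each cut are at most $(2BZ^r)^r$. Together with (7), this gives the bound on the encoding length. □

## 4. Tilting a constraint: every valid inequality can be reached

Lemma 2 only translates a constraint. To reach a different facet we must also turn it, say from $f$ to $f+h$. A small turn can be made by relaxing the constraint slightly and then translating it back. The difficulty is that the relaxation may admit a binary point, after which the translation is impossible.

In that event we simply keep the relaxed right-hand side. The next lemma shows that each such obstacle has to be paid for only once.

Let $f$ and $h$ be forms, let $R\ge\|h\|$ be a positive integer, and let $\Gamma$ be a set of $p$ integer pairs $(s,t)$, all having $t\le0$. Call a polytope $E\subseteq Q$ *clear* if it satisfies both of the following conditions.

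(i) For some $\theta\in[0,1]$, we have $0<f+\theta h<1$ throughout $E$.

(ii) No $x\in E$ has $(f(x),h(x))\in\Gamma$.

**Lemma 3.** *Suppose that every clear polytope $E$ is disjoint from $X$ and has $\tau(E)\le T$. Then $d(f,f+h)=O(n^2(p+1)RT)$.*

**Proof:** Let $A=3\nu(p+1)$. For $k=0,\dots,AR$, put

$$\varphi_k=Af+kh/R,\qquad e_k=\lfloor\varphi_k\rfloor.$$

Then $e_0=Af$ and $e_{AR}=A(f+h)$. By (5), $e_k\le e_{k-1}+2\nu$ on $Q$. We construct a chain through the forms $e_k-\sigma_k$, where $0=\sigma_0\le\sigma_1\le\cdots$ are integers. It begins with $f\to e_0$.

Suppose that we have reached $e_{k-1}-\sigma$, where $\sigma=\sigma_{k-1}$. Say that $(s,t)\in\Gamma$ *blocks* stage $k$ if

$$\sigma<As+kt/R<\sigma+3\nu.$$

If some pair blocks, put $\sigma_k=\sigma+3\nu$, and pass to $e_k-\sigma_k$ in one step. Since $t\le0$, the quantity $As+kt/R$ does not increase with $k$. It is now below $\sigma_k$, so this pair never blocks again. These will be the only increases of $\sigma_k$, and hence $\sigma_k\le3\nu p$ for all $k$.

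If no pair blocks, put $\sigma_k=\sigma$, and first pass to $e_k-\sigma-2\nu$ in one step. Consider the sections $Q\cap\{e_k=\sigma+i\}$ for $i=2\nu,\dots,1$. By (5), on each of them,

$$0\le\sigma<\varphi_k<\sigma+3\nu\le A.$$

So each section is clear, with $\theta=k/(AR)$. Applying Lemma 2 to these sections in turn, we reach $e_k-\sigma$ in at most $2\nu T$ further steps.

At the end we have the constraint $A(f+h)\le\sigma_{AR}$, where $\sigma_{AR}<A$. One more step gives $f+h$. The total length is at most $2+AR(1+2\nu T)$. □

We now combine tilting with a bit scaling of the source constraint. (Bit scaling of the target inequality is used by Eisenbrand and Schulz [10] to bound the Chvátal rank.) For forms $g$ and $h$, let

$$R=2+\min\{\|g\|,\|h\|\},\qquad R'=2+\max\{\|g\|,\|h\|\}.\tag{10}$$

**Theorem 1.** *Let $Q\subseteq[0,1]^n$ be a rational polytope, and let $g$ and $h$ be forms. There is a chain from $g$ to $h$ if and only if every point of $X$ that satisfies $g\le0$ also satisfies $h\le0$. In that case, with $\Phi=\Phi(g,h)$,*

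$$d(g,h)=O(n^3\,4^nR\log R'),\tag{11}$$

$$d(g,h)=O(n^3R^4\,\tau(\Phi)\log R').\tag{12}$$

*Each bound is met by a chain whose members have encoding length polynomial in that of $Q,g,h$.*

**Proof:** Necessity is clear. For sufficiency, note that $\Phi\cap X=\emptyset$. By (3), we may assume that $\|h\|\le R$ and $\|g\|<R'$. Let $K=\lceil\log_2R'\rceil$, and proceed as follows.

*Step 1.* Starting from $g=g^{(0)}$, add $h$ a total of $2\nu$ times, to obtain $g^{(0)}+2\nu h$.

*Step 2.* For $k=1,\dots,K$, pass from $g^{(k-1)}+2\nu h$ to $g^{(k)}+\nu h$. This takes one step, because by (5) the second form is at most half of the first. Then add $h$ another $\nu$ times, to obtain $g^{(k)}+2\nu h$.

*Step 3.* Pass from $g^{(K)}+2\nu h$ to $h$. This takes one step, because $g^{(K)}\ge-\nu$.

We must implement the $O(n\log R')$ additions of $h$. Each starts from a form $f=g^{(k)}+\lambda h$, where either $k=0$ and $\lambda\ge0$, or $\lambda\ge\nu$. In both cases,

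$$x\in Q,\quad f(x)\le0,\quad h(x)\ge1\quad\Longrightarrow\quad x\in\Phi.\tag{13}$$

In the first case this is immediate. In the second, $g(x)/2^k<g^{(k)}(x)+\nu\le0$. We apply Lemma 3 with two different choices of $\Gamma$.

For (11), take $\Gamma=\{(f(z),h(z)):z\in X,\ h(z)\le0\}$, so that $p\le2^n$. Suppose that a clear polytope contains a point $z\in X$. Then $h(z)\ge1$ by (ii), and hence $f(z)\le0$ by (i). By (13), $z\in\Phi$, which is impossible. So (7) allows $T=2^{n+1}$, and (11) follows.

For (12), take $\Gamma=\{1,\dots,R\}\times\{-R,\dots,-1\}$, so that $p=R^2$. Given a clear polytope $E$, enumerate $h$ from $-R$ to $R$. On each resulting section, (i) confines $f$ to an interval of length one, and we enumerate $f$ over at most three values.

Consider a nonempty set $E\cap\{h=t,\ f=s\}$, where $s,t$ are integers. We have $0<s+\theta t<1$, which excludes $t=0$. If $t\le-1$, it forces $1\le s\le R$, contrary to (ii). Hence $t\ge1$ and $s\le0$, and the set lies in $\Phi$ by (13). Thus $E\cap X=\emptyset$, and (6) allows $T=O(R\,\tau(\Phi))$. This proves (12).

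All forms displayed here and in Lemma 3 have polynomial encoding length. The remaining members of the chain are supplied by Lemma 2. □

**Corollary 1.** *Every nontrivial facet of* KP *is the last cut of an S-K chain. Every valid inequality with integer coefficients is dominated by the last cut of an S-K chain. The cuts can be chosen to have encoding length polynomial in that of the constraint and the inequality.*

**Proof:** Apply Theorem 1 with $Q=Q_0$, and then Lemma 1. □

## 5. Short chains: relationship with branching and sequential lifting

By (12), short chains result from small eliminations of $\Phi$. We first show that an elimination can imitate branching on any form at a polynomial cost, however large the coefficients of that form may be. We use the decomposition of Frank and Tardos [12], which Dadush and Tiwari [7] apply to branching proofs in order to reduce their coefficients.

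**Lemma 4.** *There is a number $\kappa=O(n^3\log n)$ such that, for every polytope $F\subseteq Q$ disjoint from $X$ and every form $f$,*

$$\tau(F)\le\kappa\max\{\tau(F\cap\{f\le0\}),\ \tau(F\cap\{f\ge1\})\}.$$

**Proof:** First let $v$ be a form with $\|v\|<2^K$, and put $w=-v$. By (5), the following sequence leads from $0$ to $1$.

(a) Weaken $0$ to $v^{(K)}$. For $k=K-1,\dots,0$, weaken $v^{(k+1)}$ to $v^{(k)}-\nu$ with factor $2$, and cross $\nu$ times to obtain $v^{(k)}$. On these sections $v^{(k)}\ge1$, and so $v\ge1$.

(b) Cross the section $v=0$, to obtain $v+1=1-w^{(0)}$.

(c) For $k=0,\dots,K-1$, cross $\nu+1$ times from $1-w^{(k)}$ to $\nu+2-w^{(k)}$, and weaken this to $1-w^{(k+1)}$ with factor $1/2$. On these sections $w^{(k)}\ge1$, and so $v\le-1$. Finally, weaken $1-w^{(K)}$ to $1$.

Consequently,

$$\tau(F)\le1+\tau(F\cap\{v=0\})+(2\nu+1)K\max\{\tau(F\cap\{v\ge1\}),\ \tau(F\cap\{v\le-1\})\}.\tag{14}$$

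Next we decompose $f$. Identify affine functions with their coefficient vectors, and let $H=(2\nu)^\nu$ and $\varphi_0=f$. While $\|\varphi_{i-1}\|_\infty\ge2H$, Dirichlet's approximation theorem provides an integer $1\le q\le H$ and a form $v_i$ with

$$\Big\|\,q\,\frac{\varphi_{i-1}}{\|\varphi_{i-1}\|_\infty}-v_i\Big\|_\infty<\frac1{2\nu}.$$

Put $\lambda_i=\|\varphi_{i-1}\|_\infty/q$ and $\varphi_i=\varphi_{i-1}-\lambda_iv_i$. Then $\lambda_i\ge2$, $\|v_i\|_\infty\le H$ and $\|\varphi_i\|\le\lambda_i/2$.

The zero coefficients of $\varphi_{i-1}$, and those of largest absolute value, are zero in $\varphi_i$. The process therefore stops after $s\le\nu$ steps. Define one more form by

$$v_{s+1}=f-\sum_{i\le s}\lfloor\lambda_i\rfloor v_i=\varphi_s+\sum_{i\le s}(\lambda_i-\lfloor\lambda_i\rfloor)v_i.$$

It satisfies $\|v_{s+1}\|_\infty\le(\nu+2)H$.

Let $F_i=F\cap\{v_1=\cdots=v_i=0\}$, with $F_0=F$. For $i\le s$ we have $f=\lambda_iv_i+\varphi_i$ on $F_{i-1}$. On that set, therefore, $v_i\ge1$ implies $f\ge1$, and $v_i\le-1$ implies $f\le0$. On $F_s$ we have $f=v_{s+1}$, so the same implications hold for $i=s+1$, and $f=0$ on $F_{s+1}$.

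Apply (14) to $F_{i-1}$ and $v_i$ for $i=1,\dots,s+1$, with $K=O(n\log n)$. Adding these inequalities proves the lemma. □

A *branching tree* for a polytope repeatedly divides it by disjunctions "$f\le0$ or $f\ge1$", on arbitrary forms $f$, until all pieces are empty. These are the Stabbing Planes proofs of Beame et al. [3]. The lower bound in the next theorem is an instance of their balancing argument.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\Phi\cap X=\emptyset$, and let $D$ be the least depth of a branching tree for $\Phi$. Then*

$$2^{D-1}<d(g,h)=O(n^3R^4\kappa^D\log R').$$

**Proof:** Lemma 4 and induction on the depth give $\tau(\Phi)\le\kappa^D$. The upper bound now follows from (12).

For the lower bound, take a chain $g=g_0\to\cdots\to g_L=h$. On a piece where $g_i\le0$ and $g_j\ge1$, with $j>i+1$, branch on $g_{\lfloor(i+j)/2\rfloor}$. Starting from $(i,j)=(0,L)$, we reach $j=i+1$ within $\lceil\log_2L\rceil$ branchings. The piece is then empty. □

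Thus, when $R$ and $\log R'$ are polynomial in $n$, the quantities $1+\log d(g,h)$ and $1+D$ agree to within a factor $O(\log n)$. For a single knapsack constraint, a divide and conquer argument gives an explicit bound.

**Theorem 3.** *Let $cx\le c_0$ be valid for* KP, *with integers $c_j\ge0$ and $c_0\ge1$. Then it is dominated by the last cut of an S-K chain of length at most*

$$(n\min\{a_0,c_0\})^{O(\log n)}\,\log(2\max\{a_0,c_0\}).$$

*If it is a nontrivial facet, the chain ends with the facet itself.*

**Proof:** Let $Q=Q_0$, $g=ax-a_0$ and $h=cx-c_0$. Validity gives $c_j\le c_0$, so $\|g\|\le\nu a_0$ and $\|h\|\le\nu c_0$. By (12) and Lemma 1, it suffices to show that $\tau(\Phi)\le(nR)^{O(\log n)}$. The argument will not use the signs of the coefficients, so by (3) we may assume that $\|h\|\le R$.

For $I\subseteq\{1,\dots,m\}$, let $a_I(x)$ and $c_I(x)$ be the parts of $ax$ and $cx$ that involve the sets $N_i$, $i\in I$. For integers $s,t$, put

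$$P(I,s,t)=\{x\in Q_0:a_I(x)\le s,\ c_I(x)\ge t\}.$$

Let $T_\ell$ be the largest value of $\tau$ over those sets $P(I,s,t)$ that have $1\le|I|\le2^\ell$ and contain no binary point. The set $\Phi$ is one of these, for $\ell=\lceil\log_2m\rceil$.

If $I=\{i\}$, enumerate the variables of $N_i$ in turn. Setting one of them to $1$, or all of them to $0$, fixes the whole set $N_i$ at binary values and so gives an empty section. Hence $T_0\le2n+1$.

Otherwise, divide $I$ into nonempty parts $I_1,I_2$ of size at most $2^{\ell-1}$, and enumerate $c_{I_1}$ from $-R$ to $R$. Consider the section $c_{I_1}=t_1$. If no $z\in X$ has $c_{I_1}(z)\ge t_1$, the section is empty, because $Q_0=Conv\,X$. In the remaining case, let

$$s_1=\min\{a_{I_1}(z):z\in X,\ c_{I_1}(z)\ge t_1\},$$

and apply Lemma 4 to the disjunction $a_{I_1}\le s_1-1$ or $a_{I_1}\ge s_1$.

The first side lies in $P(I_1,s_1-1,t_1)$, which has no binary point by the choice of $s_1$. The second side lies in $P(I_2,s-s_1,t-t_1)$. A binary point of this set, combined on $I_1$ with a point attaining $s_1$, would give a binary point of $P(I,s,t)$. So it has none either.

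We conclude that $T_\ell\le1+(2R+1)\kappa T_{\ell-1}$, which gives the required bound. □

Sequentially lifting the inequality $\sum_{j\in C}x_j\le|C|-1$ of a minimal cover $C$ gives a facet of the zero-one knapsack polytope, with nonnegative integer coefficients and the same right-hand side (see [2]). Since $|C|\le n$, we obtain the following.

**Corollary 2.** *Every sequentially lifted minimal cover inequality of the zero-one knapsack polytope is the last cut of an S-K chain of length at most $n^{O(\log n)}\log(2a_0)$.*

**Remark 1.** Theorem 1 of [14] obtains such a facet from one cut, provided that certain multipliers are positive and that all lifting coefficients except the last are at most one. Corollary 2 needs neither condition, at the price of using a chain.

## 6. The worst-case length of a chain

Let $L(n,W)$ be the least number such that, for every polytope (1) with $n$ variables and $a_0\le W$, every nontrivial facet is defined by the last cut of an S-K chain of at most that length.

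Our lower bound rests on the principle that a cut with large coefficients makes little progress, which also underlies the rank bound in [17]. For chains it takes the following form.

**Lemma 5.** *Let $g_0\to\cdots\to g_L$ be a chain, and let $\beta>0$. Suppose that $z,z'\in Q$ satisfy $g_i(z)\ge\beta+1$ and $g_i(z')\le0$ for all $i$. Define $t_i\in(0,1]$ by $g_i(z+t_i(z'-z))=0$. Then $t_L<(1+1/\beta)^Lt_0$.*

**Proof:** At the point of the segment where $g_{i-1}$ vanishes, we must have $g_i<1$. That is, $g_i(z)(1-t_{i-1}/t_i)<1$. Hence $t_{i-1}/t_i>\beta/(\beta+1)$. □

**Example 2.** Consider a chain from (4) to the facet $2x_1+x_2+x_3+x_4\le3$. All its members $g_i$ have the same binary solutions. Since $g_i(1,1,0,1)\ge1$ and $g_i(1,1,0,0)\le0$, the coefficient of $x_4$ is at least one. Therefore $g_i(1,1,1,1)\ge g_i(1,1,1,0)+1\ge2$.

Lemma 5 applies with $z=(1,1,1,1)$, $z'=(0,1,1,1)$, $\beta=1$, $t_0=2/M$ and $t_L=1$. It gives $L>\log_2(M/2)$. So the logarithmic factor in Theorem 3 is needed even for a fixed facet in four variables.

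To make $\beta$ large, we use a theorem of Alon and Vũ [1], which extends Håstad's construction [15] of threshold functions that require large weights: *the largest absolute value of an entry of the inverse of an invertible zero-one matrix of order $k$ is $k^{(1/2+o(1))k}$.*

**Theorem 4.** *As $n\to\infty$, uniformly over integers $W\ge n^n$,*

$$L(n,W)=n^{(1/2+o(1))n}\log W.$$

*The lower bound holds already without multiple choice constraints.*

**Proof:** *Upper bound.* A nontrivial facet has nonnegative coefficients and a positive right-hand side, and it passes through $n$ linearly independent binary points. By Cramer's rule and Hadamard's inequality, it can be written with integers $0\le c_j\le c_0\le n^{n/2}$. Now (11) and Lemma 1 give $L(n,W)\le2^{O(n)}n^{n/2}\log W$.

We prove the lower bound in four steps. Let $n$ be large, put $k=n-1$, and denote the variables by $(x,y)$, with $x\in\{0,1\}^k$. Write $\mathbf 1$ for the vector of ones and $\mathbf e_1$ for the first unit vector.

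*Step 1 (An ill-conditioned basis).* Let $r_1,\dots,r_{k-1}$ be the rows of an extremal matrix of order $k-1$ in the theorem of Alon and Vũ. Order its columns so that the large entry of the inverse lies in the first row.

The vectors $b_i=\mathbf 1-2(r_i,0)$, $i<k$, and $b_k=\mathbf 1$ have entries $\pm1$ and form a basis of $\mathbb R^k$. Since $(r_i,0)=(b_k-b_i)/2$, the expansion of $\mathbf e_1$ in this basis has a coefficient of absolute value $n^{(1/2+o(1))n}$. After negating some of the $b_i$, we have

$$\mathbf e_1=\sum_i\beta_ib_i,\qquad\beta_i\ge0,\qquad\beta\equiv\sum_i\beta_i\ge n^{(1/2-o(1))n}.\tag{15}$$

Let $\Delta=|\det(b_1,\dots,b_k)|$, and define $w$ by $wb_i=\Delta$ for all $i$. Then $w$ is integral, $|w_j|\le k^{k/2}$, and $w_1=\Delta\beta>0$. Whenever $w_j<0$, negate the $j$th coordinate of $w$ and of all the $b_i$. This preserves (15) and makes $w\ge0$.

Define the binary points $p_i=(\mathbf 1+b_i)/2$ and $q_i=(\mathbf 1-b_i)/2$. With $\bar w=\sum_jw_j$ and $w_0=(\bar w-\Delta)/2$, we have $wq_i=w_0$ and $wp_i=w_0+\Delta$. In particular, $w_0$ is an integer and $0\le w_0<\bar w$.

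*Step 2 (The constraint and the facet).* Put $a_j=nw_j+1$ for $j\le k$, and let $\alpha=nw_0+k$ and $\bar a=\sum_ja_j$. For binary $x$, we have $ax\le\alpha$ if and only if $wx\le w_0$. Also, $\alpha<\bar a\le n^{2+n/2}\le W^{2/3}$. Consider the inequalities

$$ax+(W-\alpha)y\le W,\tag{16}$$

$$wx+(\bar w-w_0)y\le\bar w.\tag{17}$$

Constraint (16) is of the type (1). Both inequalities have the same binary solutions, namely the points with $y=0$ or $wx\le w_0$. The $n$ points $(q_1,1),\dots,(q_k,1),(\mathbf 1,0)$ are feasible, are affinely independent, and satisfy (17) with equality. Hence (17) is a nontrivial facet of the knapsack polytope of (16).

*Step 3 (Every cut has large coefficients).* Take a chain from (16) to a positive multiple of (17), and let $f$ be any of its members. Since the solution sets can only grow, $f\le0$ has exactly the binary solutions just described.

Let $\gamma$ be the vector of coefficients of $x$ in $f$. Then $\gamma b_i=f(p_i,1)-f(q_i,1)\ge1$ for all $i$. By (15), $\gamma_1\ge\beta$.

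Since $\beta>1$, the first coordinate of (15) shows that some $b_i$ begins with $-1$. The corresponding $p_i$ begins with $0$. Obtain $p'$ from this $p_i$ by setting to $1$ every coordinate $j$ with $\gamma_j<0$. Then $wp'>w_0$, so $f(p',1)\ge1$. The zero coordinates of $p'$ all have $\gamma_j\ge0$, and they include the first. Therefore

$$f(\mathbf 1,1)\ge f(p',1)+\gamma_1\ge\beta+1.$$

*Step 4 (Counting the cuts).* Apply Lemma 5 with $z=(\mathbf 1,1)$ and $z'=(\mathbf 1,0)$. For (17) we have $t_L=1$, and for (16),

$$t_0=\frac{\bar a-\alpha}{W-\alpha}\le\frac{\bar a}W\le W^{-1/3}.$$

Thus $L\ge\frac13\beta\ln W$. Every S-K chain is a chain in the sense of Section 2, so the proof is complete. □

**Remark 2.** The facet (17) is easy to derive by other means. Let $g$ and $h$ be the forms of (16) and (17). A single branching on $y$ empties $\Phi(g,h)$. Indeed, $h\le0$ when $y=0$, while for $y=1$ the conditions $ax\le\alpha$ and $wx\ge w_0+1$ contradict $ax\ge n\,wx$.

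Retaining the original constraint amounts to including (16) in $Q$ and starting the chain from the form $0$. Theorem 2 then applies with $R=2$, $D\le1$ and $\log R'=O(n\log n)$. It gives a number of cuts that is polynomial in $n$ and independent of $W$. The length in Theorem 4 is therefore the price of discarding that one constraint.

## 7. Conclusion

The cut of Glover, Sherali and Lee, applied only to its own output, generates every nontrivial facet of the zero-one and multiple choice knapsack polytopes. Apart from the bounding inequalities, the process holds just one constraint of polynomial encoding length at any time.

The two ends of a chain affect its length differently. The upper bounds depend polynomially on the end with the smaller coefficients and logarithmically on the other, and Section 6 shows that both kinds of dependence occur.

Our constructions assume that the target inequality is known, so they are not separation procedures. We also leave open whether the exponent $O(\log n)$ in Theorem 3 can be replaced by a constant, even for sequentially lifted minimal cover inequalities.

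## References

1. N. Alon and V.H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," Journal of Combinatorial Theory, Series A, vol. 79, pp. 133–160, 1997.
2. E. Balas and E. Zemel, "Facets of the knapsack polytope from minimal covers," SIAM Journal on Applied Mathematics, vol. 34, pp. 119–148, 1978.
3. P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere, "Stabbing Planes," Innovations in Theoretical Computer Science, 2018; arXiv:1710.03219.
4. V. Chvátal, "Edmonds polytopes and a hierarchy of combinatorial problems," Discrete Mathematics, vol. 4, pp. 305–337, 1973.
5. W. Cook, "Cutting-plane proofs in polynomial space," Mathematical Programming, vol. 47, pp. 11–18, 1990.
6. W. Cook, C.R. Coullard, and Gy. Turán, "On the complexity of cutting-plane proofs," Discrete Applied Mathematics, vol. 18, pp. 25–38, 1987.
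7. D. Dadush and S. Tiwari, "On the complexity of branching proofs," Computational Complexity Conference, 2020; arXiv:2006.04124.
8. A. Del Pia, "A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube," arXiv:2609.32210, 2026.
9. B.L. Dietrich and L.F. Escudero, "Obtaining clique, cover and coefficient reduction inequalities as Chvátal-Gomory inequalities and Gomory fractional cuts," European Journal of Operational Research, vol. 73, pp. 539–546, 1994.
10. F. Eisenbrand and A.S. Schulz, "Bounds on the Chvátal rank of polytopes in the 0/1-cube," Combinatorica, vol. 23, pp. 245–261, 2003.
11. N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson, "On the power and limitations of branch and cut," Computational Complexity Conference, 2021; arXiv:2102.05019.
12. A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," Combinatorica, vol. 7, pp. 49–65, 1987.
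13. N. Galesi, P. Pudlák, and N. Thapen, "The space complexity of cutting planes refutations," Conference on Computational Complexity, pp. 433–447, 2015.
14. F. Glover, H.D. Sherali, and Y. Lee, "Generating cuts from surrogate constraint analysis for zero-one and multiple choice programming," Computational Optimization and Applications, vol. 8, pp. 151–172, 1997.
15. J. Håstad, "On the size of weights for threshold gates," SIAM Journal on Discrete Mathematics, vol. 7, pp. 484–492, 1994.
16. G. Maggiorano, S. Gualandi, P. Avella, and M. Mele, "Enhancing the separation of rank-1 Chvátal-Gomory cuts from knapsack sets," Optimization Online, 2026.
17. T. Rothvoß and L. Sanità, "0/1 polytopes with quadratic Chvátal rank," Operations Research, vol. 65, pp. 212–220, 2017.
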